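# Layer decomposition and generation depth of accessible sets in quantum network systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state space model of a qubit network is built on an accessible set of Pauli operators. Yu, Wang, Dong, Petersen and Xiang showed that, for the exchange chain, the operators contributed by each new qubit act nontrivially on that qubit and form a connected graph. We extend this decomposition to every two-body Hamiltonian that contains exchange terms along a spanning tree, with all other couplings and fields arbitrary. Beyond the initial layers, it holds for all but at most six layers, up to five explicit operators per layer. Both kinds of exception occur. We also bound distances inside these layers. For this purpose we prove that the worst-case number of iterations of the generation rule, over all $N$-qubit Hamiltonians, is $2N^2+O(N)$. For the exchange model on a connected graph with at least five vertices and a branch vertex, we determine this number up to an absolute constant factor.

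## I. INTRODUCTION

Linear state space models are used to identify and control qubit networks in which only a few nodes can be measured. Their state variables are the expectations of the operators in an accessible set, which is generated from the measurement by repeated commutation [2]. The order of these operators determines the block structure of the model, and the number of iterations determines how deep the search must go.

The main result of Yu et al. [1, Prop. 3] concerns the chain $\sum_k h_k(X_kX_{k+1}+Y_kY_{k+1})$. It states that the operators added by the $k$-th qubit act nontrivially on that qubit and induce a connected graph. No other network is covered, and no bound on distances is given.

Accessible sets are the components of the commutator graph of [3], [4]. They are also orbits of groups generated by transvections over $\mathbb F_2$, studied in [5]–[8]. Gargiulo, Herringer and Zeier [9] recently classified these orbits for all Pauli sets with a connected frustration graph. The associated Lie algebras are classified in [10], [11]. These results decide which operators are accessible. They do not give distances, or the connectivity of the graph induced on a layer. Distances have been studied for particular generating sets [4], [12], [13], and polynomial bounds with an unspecified exponent are known for Cayley graphs of classical groups generated by transvections [14].

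This paper gives three results.

- For arbitrary Hamiltonians, the generation rule stops after at most $2N^2+76N$ iterations, and the constant $2$ is optimal (Theorem 1).
- For the exchange model on a connected branched graph with $N\ge5$, the number of iterations has order $N+\sum_iL_i^2$, where the $L_i$ are the sizes of its unbranched segments (Theorem 2).
- The decomposition of [1] extends, with a bounded number of exceptions, to all two-body networks containing an exchange spanning tree (Theorem 3, our main result).

Apart from standard facts, the only result we import is a graph dichotomy of Cuypers [15]. We also borrow the quadratic invariant and the use of an $E_6$ subgraph from [5]–[8], the fermionic reading of line graphs from [16], and the language of the lit-only $\sigma$-game [17].

Section II sets up the problem and Section III states the results. Section IV gives examples and Section V concludes. The proofs are in the Appendix.

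## II. PROBLEM FORMULATION

### A. State space equations and accessible sets

Let $V_k$ be the set of Pauli strings on the first $k$ qubits, modulo phases. It is a vector space over $\mathbb F_2$, and we write its product additively when convenient. Put $\omega(x,y)=1$ if $x$ and $y$ anticommute, and $\omega(x,y)=0$ otherwise.

Consider $H=\sum_{f\in F}h_ff$, where the *Hamiltonian set* $F\subseteq V_N$ consists of non-identity strings called *terms*. The graph $\mathbb G(F)$ has vertex set $V_N$ and joins $x$ to $x+f$ whenever $f\in F$ and $\omega(x,f)=1$.

Starting from a measured string $M$, each iteration of the generation rule adds all neighbours of the current set [1, Prop. 1]. The *accessible set* is therefore the component of $M$. The number of iterations lies between half the diameter of this component and its diameter. The expectations of the accessible operators satisfy $\dot{\mathbf x}=A\mathbf x$, and the nonzero entries of $A$ correspond to edges.

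Let $D(F)$ be the largest diameter of a component of $\mathbb G(F)$, and let $D_N=\max_FD(F)$.

### B. Problem formulation

**Definition 1.** The set $F$ is *two-body* if every term acts on at most two qubits. It has an *exchange tree* if, for each $k\ge2$, there is $\pi(k)<k$ with
$$X_{\pi(k)}X_k,\quad Y_{\pi(k)}Y_k\in F .$$
We write $T_k$ for the resulting tree on the first $k$ qubits.

Whenever the exchange couplings connect the network, the qubits can be numbered in this way, starting from any node.

Let $M\in V_m$ be a non-identity string. A connected measurement set, as in [1], generates the same set as any one of its elements. Put $F_k=F\cap V_k$, and for $k\ge m$ let $G_k$ be the accessible set of $M$ under $F_k$. Clearly $G_{k-1}\subseteq G_k$.

**Definition 2.** For $k>m$, the $k$-th *layer* is $G_{\lfloor k}=G_k\setminus G_{k-1}$. Its induced graph is $\mathbb G_{\lfloor k}$. A string in $V_k$ is *$k$-finite* if its factor on qubit $k$ is not $I$.

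**Problem 1.** Determine when $G_{\lfloor k}$ is $k$-finite and $\mathbb G_{\lfloor k}$ is connected, and bound the number of iterations needed to generate accessible sets and their layers.

## III. MAIN RESULTS

### A. The number of iterations

**Theorem 1.** For $N\ge2$,
$$2N^2-7N+6\le D_N\le 2N^2+76N .$$
The lower bound holds already for a two-body chain measured through $X_1$.

The upper bound makes no assumption on the number of terms, their locality or their algebraic relations.

### B. The exchange model on a graph

The *exchange model* on a graph $\Gamma$ has the terms $X_iX_j$ and $Y_iY_j$ for all edges $ij$. A *branch vertex* is a vertex of degree at least three.

**Theorem 2.** Let $\Gamma$ be connected, with $N\ge5$ vertices and at least one branch vertex. Suppose that deleting the branch vertices leaves paths with $L_1,\dots,L_s$ vertices. Then every accessible set of the exchange model with more than one element has diameter
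$$\Theta\Big(N+\sum_{i=1}^sL_i^2\Big),$$
with absolute implied constants.

### C. The layer decomposition

**Theorem 3.** Let $F$ be two-body with an exchange tree, and let $M\in V_m$ be a non-identity string. There is a set $E$ of at most six integers, depending only on $F$, such that the following hold whenever $\max(6,m+2)\le k\le N$ and $k\notin E$.

*Assertion 1.* Every operator of $G_{\lfloor k}$ other than $X^{\otimes(k-1)}$, $Y^{\otimes(k-1)}$ and $Z^{\otimes(k-1)}$ is $k$-finite.

*Assertion 2.* The operators of $G_{\lfloor k}$ other than $Z^{\otimes(k-1)}X_k$ and $Z^{\otimes(k-1)}Y_k$ lie in one component of $\mathbb G_{\lfloor k}$. Their mutual distances in $\mathbb G_{\lfloor k}$ are at most
$$3D(F_{k-1})+4\le 6k^2+216k .$$

*Assertion 3.* The layer consists of three blocks $S_P\otimes P$, for $P\in\{X,Y,Z\}$, and at most twelve further operators. Each $S_P\subseteq V_{k-1}$ is empty or is an accessible set of $F_{k-1}$.

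For the exchange model on a graph, $E$ can be taken to have at most three elements. For the exchange chain, the assertions hold for every $k>m$ with no excluded operators.

The last sentence recovers [1, Prop. 3]. We read its third assertion as connectivity of the induced graph, as its proof does.

**Remark 1.** Order the state vector by layers, and each layer by blocks. Terms outside $F_{k-1}$ change a factor on a qubit numbered $k$ or higher. Hence the diagonal block of $A$ indexed by $S_P\otimes P$ is exactly the state matrix of the $(k-1)$-qubit network on $S_P$. This is a repetition pattern of the kind sought in [1].

## IV. ILLUSTRATIVE EXAMPLES

The first two examples use the label $\chi$ and Lemmas 4–6 of the Appendix.

*(a) Exceptional operators occur.* Take the exchange model on the star with centre $1$, let $M=X_1$, and let $k\ge6$ be even. Both $X^{\otimes(k-1)}$ and $Z^{\otimes(k-1)}Y_k$ have the same label as $M$, and both lie in $G_{\lfloor k}$. The first is not $k$-finite. The second anticommutes only with $Y_1Y_k$, which sends it into $G_{k-1}$, so it is isolated in the layer. Thus both conclusions of [1] fail for the star unless these operators are excluded.

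*(b) Exceptional layers occur.* In an exchange model with $M=X_1$, suppose that the first $k-1\ge5$ qubits form a branched bipartite graph and that qubit $k$ closes an odd cycle. Then $G_k$ gains a whole label class of $V_{k-1}$. At least $4^{k-5}$ operators of the layer are not $k$-finite.

*(c) Connected couplings alone do not suffice.* Take $M=X_1$, all terms $Z_1Z_k$, and all terms $X_{2j}Z_{2j+1}$. Half of the operators of $G_{2j}$ have $Z$ on qubit $2j$, and the others have $I$. Commuting one of the former with $X_{2j}Z_{2j+1}$ and then with $Z_1Z_{2j+1}$ gives a new operator in $V_{2j}$. So every odd layer has exponentially many operators that are not $k$-finite.

*(d) Lattices.* For the exchange model on a ladder or a square grid, the $L_i$ are bounded. By Theorem 2, generation takes $\Theta(N)$ iterations. For a ladder numbered rung by rung, the distances in Assertion 2 are $O(k)$.

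## V. CONCLUSION

The layer structure of the exchange chain persists, up to a bounded number of exceptions, in every two-body network with an exchange tree. For arbitrary Hamiltonians, the worst-case generation depth is $2N^2+O(N)$. We do not claim that the number six in Theorem 3, or the linear terms in Theorem 1, are optimal.

## APPENDIX

### A. Preliminaries

The *frustration graph* of $F$ has the terms as vertices and joins two terms when they anticommute. Connectivity of, and distances between, terms refer to this graph.

A term $f$ is *lit* at $x$ if $\omega(x,f)=1$. *Playing* a lit term replaces $x$ by $x+f$ and switches the status of the neighbours of $f$. Walks in $\mathbb G(F)$ are sequences of such moves. A string with no lit term is *conserved*.

If an induced path of terms contains a lit term, we can start at the last lit term and play each term in turn up to the end of the path. We call this a *relay*. An induced path with $d$ vertices has a Gram matrix of rank at least $d-1$. Hence $d\le\rho+1$, where $\rho$ is the rank of $\omega$ on the span of its component.

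Fix a quadratic form $Q$ with $Q(x+y)=Q(x)+Q(y)+\omega(x,y)$. We say that $c\in\mathbb F_2^F$ *links* $x$ to $y$ if
$$x+y=\sum_fc_ff,\qquad Q(x)+Q(y)=\sum_fc_f\,(Q(f)+1).\tag{1}$$
The vector recording the parity of the number of plays of each term links the ends of any walk. If $f$ is played at $x$, then flipping $c_f$ preserves (1).

A *core* is a connected set $K$ of six terms with the following properties. Its span $U$ is nondegenerate of dimension six. Moreover, let $q$ be the quadratic form on $U$ with polarization $\omega$ and $q=1$ on $K$. Then the moves of $K$ have exactly two orbits on $U\setminus\{0\}$, namely the $36$ vectors with $q=1$ and the $27$ vectors with $q=0$.

**Lemma 1** ([15]; see also [8] and [9, Sec. 22]). A connected frustration graph either contains a core or is the line graph of a loopless multigraph. Here two edges are adjacent when they have exactly one common end.

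In [15], the obstructions are the induced graphs of six reflections generating $W(E_6)\cong O_6^-(2)$. This group has the two stated orbits.

Write $x_U$ for the component of $x$ in $U$ in the splitting $V_N=U\oplus U^\perp$. Some term of $K$ is lit exactly when $x_U\ne0$, and we then call $K$ lit. If any term in the component of $K$ is lit, a relay along a shortest path lights $K$ in at most $\rho$ moves.

Suppose that $c$ is supported on mutually commuting cores $K_i$ and that $x+y=\sum c_ff$. The function $Q+q_i$ is linear on $U_i$ and equals $Q(f)+1$ at each $f\in K_i$. So the second equation of (1) is equivalent to
$$\sum_iq_i(x_{U_i})=\sum_iq_i(y_{U_i}).\tag{2}$$

**Lemma 2.** Let $B$ be a connected set of $t+6$ terms containing a core $K$. Suppose that $c\in\mathbb F_2^B$ links $x$ to $y$ and that $x_U,y_U\neq0$. Then $x$ and $y$ are joined in $\mathbb G(B)$ by at most $t^2/2+36t+35$ moves.

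*Proof.* For $0\ne u\in U$ and $a,b\in\mathbb F_2$, the number of $v\in U$ with $q(v)=a$ and $\omega(u,v)=b$ is $16+(\pm8\pm8)/4\ge12$. Indeed, the character sums of the nondegenerate forms $q$ and $q+\omega(u,\cdot)$ equal $\pm8$.

Let $d(f)$ be the distance from $f$ to $K$. Treat the terms outside $K$ in order of decreasing $d(f)$. If the current value of $c_f$ is $1$, we *clear* $f$ as follows.

Take a shortest path $g_1,\dots,g_d=f$ with $d(g_i)=i$, and put $u=(g_1)_U\neq0$. By the count above, at most $35$ moves of $K$ bring $x_U$ to a vector $v\notin\{0,u\}$ for which $g_1$ is lit. Now relay along the path.

The terms $g_2,\dots,g_d$ commute with $K$. So the new value of $x_U$ is $v$ or $v+u$, and $K$ stays lit. The term $f$ is played once, and all other terms played are closer to $K$. The cost is at most $d(f)+35$.

Since $B$ is connected, $\sum_fd(f)\le t(t+1)/2$. At the end, $c$ is supported on $K$, so $x+y\in U$. By (2), $q(x_U)=q(y_U)$, and at most $35$ further moves finish the walk. ∎

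A *slide* moves a token along an edge to an empty vertex. We use two facts about $t$ tokens on a tree with $p$ vertices.

(T1) *Any two configurations are joined by at most $t(p-t)$ slides.* If a leaf needs a token, the nearest token arrives in at most $p-t$ slides. If it needs a hole, the nearest hole arrives in at most $t$ slides. Delete the leaf and use induction.

(T2) *If $t\le p-2$, two given vertices $u,v$ can be emptied in at most $2t+1$ slides.* First bring the nearest hole to $u$, in at most $t$ slides. The nearest other hole is within distance $t+1$ of $v$, and we shift the tokens along the path to it. If this path contains $u$, we first move the hole at $u$ to $v$ and then move the other hole to $u$.

**Lemma 3.** Let $C$ be a component of the frustration graph of $F$ that has at least two terms and is a line graph of a multigraph. Let $\rho$ be the rank of $\omega$ on $\operatorname{span}C$, and let $z$ be the dimension of the radical of $\operatorname{span}F$. Then
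$$D(C)\le\rho^2/2+3\rho+2z\rho .$$

*Proof.* Identify $C$ with the edge set of a connected multigraph on $p\ge3$ vertices. The form $\omega$ is pulled back, through the boundary map, from the dot product on even subsets of vertices. Hence $p\le\rho+2$.

Choose a spanning tree $T$. For $e\notin T$, let $z_e$ be the sum of the terms on the fundamental cycle of $e$. It lies in the radical of $\operatorname{span}F$.

Fix distinct $x,y$ in one component. Choose $s\in\mathbb F_2^p$ with $\omega(x,e)=s_u+s_v$ for every tree edge $e=uv$, and regard $s$ as a token configuration. Call $e\notin T$ *twisted* if $\omega(x,z_e)=1$. Playing an edge flips $s$ at both ends. Thus an untwisted edge slides a token, and a twisted edge creates or removes a pair of tokens.

The endpoint of a walk from $x$ is determined by its final configuration $s'$ and by $\zeta=\sum_{e\notin T}c_ez_e$, where $c$ is its parity vector. Moreover,
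$$|s'|\equiv|s|+2\,\omega(x,\zeta)\pmod 4.\tag{3}$$
Let $(s',\zeta)$ be the data of a walk to $y$.

Choose at most $z$ edges $e_i$ whose vectors $z_{e_i}$ form a basis of the span of all $z_e$. Take $e_1$ twisted if any edge is twisted. Put $T^+=T\cup\{e_1\}$ in that case, and $T^+=T$ otherwise.

Some edge of $T^+$ is always lit. In the twisted case, $e_1$ is lit whenever the configuration is constant. In the untwisted case, the number of tokens is invariant and is neither $0$ nor $p$.

Expand $\zeta$ in the chosen basis. For each $e_i\notin T^+$ that occurs, play $e_i$ once by a relay within $T^+\cup\{e_i\}$. This takes at most $z(\rho+1)$ moves in total.

Next, move to the configuration $s'$ using only $T^+$. The two token numbers agree in the untwisted case and have the same parity otherwise. Since moves are reversible, suppose that the number must rise to $b$. By (T2), passing from $t$ to $t+2$ tokens costs at most $2t+2=((t+2)^2-t^2)/2$ moves. Together with (T1), the cost is at most $b^2/2+b(p-b)\le p^2/2$.

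The resulting value of $\zeta$ is correct, except possibly for a summand $z_{e_1}$ in the twisted case. Equation (3) excludes that error, so we have reached $y$. Since $\rho\ge2$, the total $z(\rho+1)+(\rho+2)^2/2$ is within the claimed bound. ∎

### B. Proof of Theorem 1

*Upper bound.* Let $\rho$ and $z$ be the rank of $\omega$ and the dimension of its radical on $\operatorname{span}F$. Then $\rho+2z\le2N$, and the ranks of the frustration components add up to $\rho$.

Moves in one component do not affect which terms are lit in another. We may therefore shorten separately the parts of a walk that use isolated terms, line graph components, and components with cores.

Lit isolated terms stay lit and lie in the radical, so they need at most $z$ moves. By Lemma 3, line graph components of total rank $\rho_L$ need at most $\rho_L^2/2+3\rho_L+2z\rho_L$ moves.

Let $F^1,\dots,F^h$ be the remaining components that have a lit term, with cores $K_i$. Let $r\le\rho-\rho_L+z$ be the dimension of their joint span. Light all these cores at both ends of the walk, using at most $2r$ moves. Call the new ends $x$ and $y$, and let $c$ be the parity vector of a walk between them.

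We now reduce the support of $c$. Start with $B=\bigcup K_i$, which is linearly independent. Repeatedly add a term that is adjacent to $B$ and lies outside $\operatorname{span}B$. Any neighbour of a term in $\operatorname{span}B$ is adjacent to $B$. So, when the process stops, $B$ is a basis of the joint span and every term of each $F^i$ is adjacent to $B$. Each $B\cap F^i$ is connected.

For a coefficient vector $a$, put
$$w_i(a)=\sum_{f\in F^i}a_ff,\qquad \psi_i(a)=Q(x+w_i(a))+Q(x)+\sum_{f\in F^i}a_f(Q(f)+1).$$
Then $\psi(c)=0$. Call $d$ a *relation* if $\sum_iw_i(d)=0$. For a relation, each $w_i(d)$ commutes with all terms. Therefore $\psi(a+d)=\psi(a)+\psi(d)$ for every $a$.

For $f\notin B$, let $d_f$ be the relation expressing $f$ in the basis $B$. Choose a set $B'$ of at most $h$ such terms whose vectors $\psi(d_f)\in\mathbb F_2^h$ span all the $\psi(d_f)$. Adding $\sum_{f\notin B}c_fd_f$ to $c$, and then suitable $d_f$ with $f\in B'$, gives a vector $c'$ supported on $B\cup B'$ with
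$$\psi(c')=0,\qquad \sum_iw_i(c')=x+y .$$

The part of $c'$ in $F^i$ links $x$ to $x+w_i(c')$. The latter string has the same lit terms in $F^i$ as $y$, so $K_i$ is lit there. Apply Lemma 2 to each connected set $(B\cup B')\cap F^i$, of size $t_i+6$, and concatenate the walks. Since $\sum t_i\le r-5h$, this costs at most $r^2/2+36r$ moves.

Altogether, the number of moves is at most
$$z+\frac{\rho_L^2}{2}+3\rho_L+2z\rho_L+\frac{r^2}{2}+38r\le\frac{(\rho+2z)^2}{2}+38(\rho+2z)\le2N^2+76N .$$

*Lower bound.* Take all terms $Z_j$ and $X_jX_{j+1}$, together with $Z_1Z_2$. Every string is a unique product of the Jordan–Wigner operators
$$\gamma_{2j-1}=Z^{\otimes(j-1)}X_j,\qquad\gamma_{2j}=Z^{\otimes(j-1)}Y_j .$$
Regard its factors as tokens on $1,\dots,2N$. The terms $Z_j$ and $X_jX_{j+1}$ slide tokens along this path. The term $Z_1Z_2=\gamma_1\gamma_2\gamma_3\gamma_4$ complements the first four positions when they hold an odd number of tokens.

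Starting from $X_1=\gamma_1$, we can thus add two tokens at a time until we reach $\gamma_2\cdots\gamma_{2N}$. The sum of $\max(j-4,0)$ over occupied positions $j$ changes by at most one per move. It rises from $0$ to $(N-2)(2N-3)=2N^2-7N+6$. ∎

### C. Networks with an exchange tree

Let $\ell(x)\in\{I,X,Y,Z\}\cong\mathbb F_2^2$ be the product of all factors of $x$. Let $\varepsilon_i$ be the parity of the depth of qubit $i$ in the tree rooted at qubit $1$. From now on we use $Q(x)=\sum_iQ_i(x_i)$, where
$$Q_i(I)=0,\qquad Q_i(X)=Q_i(Y)=\varepsilon_i,\qquad Q_i(Z)=1 .$$

The *label* of $x$ is $\chi(x)=(\ell(x),Q(x))\in\mathbb F_2^3$. Playing $f$ changes the label by $\eta(f)=(\ell(f),Q(f)+1)$. Let $W_k$ be the span of $\eta(F_k)$.

The terms of $T_k$ have $\eta=0$ and span the kernel of $\ell$ in $V_k$. A string in $V_k$ commutes with all of them exactly when it is *uniform*, that is, of the form $R^{\otimes k}$ with $R\in\{I,X,Y,Z\}$.

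**Lemma 4.** Fix the factors of a string outside four given qubits. The remaining four factors can be chosen, not all equal, so that the label has any prescribed value.

*Proof.* The label is a sum of single-qubit contributions. On each qubit, the contributions of $X,Y,Z$ form a basis of $\mathbb F_2^3$ that depends only on $\varepsilon_i$. Two of the four qubits have the same $\varepsilon_i$, and together they realize seven of the eight values. On the other two qubits use $(X,I)$ or $(Y,I)$. Two distinct translates of a seven-element set cover $\mathbb F_2^3$. ∎

Call a set of terms *interacting* if it is connected and contains a core.

**Lemma 5.** If $F_n$ is interacting, two non-conserved strings $x,y\in V_n$ lie in the same accessible set exactly when $\chi(x)+\chi(y)\in W_n$.

*Proof.* Necessity is clear. For sufficiency, light a core at both strings and write $\chi(x)+\chi(y)=\sum c_f\eta(f)$. Then $x+y+\sum c_ff$ lies in $\ker\ell$, so it is a sum of tree terms. Adding these terms to $c$ gives (1), and Lemma 2 applies. ∎

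This lemma is an instance of the known orbit classification [5]–[9].

Along a path of $n$ qubits, position $j$ carries two Jordan–Wigner operators, which we call *modes*. The *red* mode $r_j$ is the one with $\ell=X$, and the *blue* mode $b_j$ is the one with $\ell=Y$. The exchange terms of the path are $r_jr_{j+1}$ and $b_jb_{j+1}$.

The *degree* of a string is the number of modes in its expansion. A position that contributes exactly one mode carries the factor $X$ or $Y$.

**Lemma 6.** Let $n\ge5$.

(a) The exchange model on a connected $n$-vertex graph with a branch vertex is interacting.

(b) Let $F$ be two-body, and let $T_n$ be a path ordered with qubit $n$ last. If a term of $F_{n-1}$ has degree at least three, then $F_n$ is interacting.

*Proof.* (a) Write $X_e$ and $Y_e$ for the two terms on an edge $e$. The frustration graph is the bipartite double cover of the line graph of the network. That line graph is connected and contains a triangle, so its double cover is connected.

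Since $n\ge5$, some edge $e$ meets three other edges $e_1,e_2,e_3$. Then $X_e$ has the pairwise non-adjacent neighbours $Y_{e_1},Y_{e_2},Y_{e_3}$. In the line graph of a multigraph, two of these would be parallel edges. Their product would then commute with all terms and so be uniform. But it acts on two or four qubits, which is impossible. Lemma 1 gives a core.

(b) Let $f$ be the given term. It contains modes of both colours, since otherwise it would act on at least three qubits. It omits $r_n$ and $b_n$, so it is adjacent to a red and to a blue tree term. Every other term is non-uniform and hence adjacent to a tree term. Thus $F_n$ is connected.

Suppose that it is the line graph of a multigraph. The tree terms induce two paths with $n-1\ge4$ terms each, and no two of them have the same neighbours. So no two are parallel, and they form two vertex-disjoint paths in the multigraph. Identify the vertices of these paths with the modes.

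Let $S$ be the set of ends of the edge $f$ among these vertices, so $|S|\le2$. Compare the adjacencies of $f$ with the tree terms. In each colour, the modes of $f$ must be either the part of $S$ in that colour or its complement. There are three cases.

- With no complement, $f$ has degree at most two.
- With one complement, at least $n-2\ge3$ positions contribute exactly one mode.
- With two complements, $S=\{r_n,b_n\}$ and $f=Z^{\otimes(n-1)}$.

Each case contradicts the hypotheses, so Lemma 1 gives a core. ∎

### D. Proof of Theorem 2

Choose a spanning tree as the exchange tree. For an edge outside it, $\eta$ is nonzero exactly when that edge closes an odd cycle with the tree.

*Upper bound.* Keep only the following edges: the tree, one edge closing an odd cycle if there is one, all edges at vertices of degree at most two, and three edges at each branch vertex. There remain $O(N)$ terms. By Lemmas 5 and 6(a), the accessible sets are unchanged.

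Choose a maximal family of cores $K_i$ at mutual distances at least three, and let $d(f)$ be the distance from $f$ to their union. Each branch vertex lies in a connected five-vertex subgraph containing three of its edges. By Lemma 6(a), the terms of that subgraph are connected and contain a core. Hence
$$\Sigma:=\sum_f(1+d(f))=O\Big(N+\sum_iL_i^2\Big).$$

Take a minimum spanning tree on the chosen cores, weighted by distance, with edge lengths $t_e$. We claim that $\sum t_e^2\le8\Sigma$.

For an integer $a\ge0$, group the cores into classes by joining those at distance at most $2a$. The number of tree edges longer than $2a$ is one less than the number of classes. If there are at least two classes, take for each class a shortest path to the other cores. Its term at distance $a$ from the class is farther than $a$ from all other classes. Thus distinct classes give distinct terms with $d(f)=a$, and
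$$\sum_et_e^2\le\sum_{a\ge0}(8a+4)\,\#\{e:t_e>2a\}\le8\Sigma .$$

Suppose that $K_i$ is lit and $K_j$ is at distance $t$ from it. In $O(t^2)$ moves we can set $x_{U_j}$ to any value, while keeping $K_i$ lit and changing $x$ only within $U_i+U_j$. To do so, choose a new nonzero $x_{U_i}$ satisfying (2), and apply Lemma 2 to the two cores and a shortest path between them. Call this operation a *transfer*.

Now let $x\ne y$ lie in one accessible set. At both ends, light one core by a relay, and then light all the others by transfers along the spanning tree. Take a vector $c$ linking the resulting strings.

Clear the terms outside the cores in order of decreasing $d(f)$, as in Lemma 2, using a nearest core each time. The path used contains only one term adjacent to a core, and that term is adjacent to only one core. So all cores stay lit.

Afterwards $x+y\in\bigoplus U_i$, and (2) holds. Use transfers from the leaves towards the root to make $x_{U_j}=y_{U_j}$ at every other core. By (2), at most $35$ moves at the root finish the walk. The total cost is $O(\Sigma)$.

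*Lower bound.* Let $S$ consist of a branch vertex and three of its neighbours. By Lemmas 4 and 5, the accessible set contains a string with any prescribed factors outside $S$. Comparing the all-$I$ and all-$X$ patterns shows that its diameter is at least $(N-4)/2$.

Consider one of the remaining paths, with $L$ vertices, and expand the restriction of $x$ in the modes of that path. Put $\sigma_j=-1$ if $r_j$ occurs, and $\sigma_j=1$ otherwise. Let $\Phi(x)$ be the sum, over all these paths, of
$$\Big|\sum_{j=1}^L\min(j,L+1-j)\,\sigma_j\Big| .$$

A move inside a path either fixes the signs or exchanges two neighbouring signs. Changing the factor at an end of a path flips at most the sign at that end, up to a global sign. Thus every move changes $\Phi$ by at most two, and altering the factors on $S$ changes it by at most six.

The identity has $\Phi\ge\sum L_i^2/4$. Choosing the signs greedily gives a string with $\Phi\le N$. The diameter is therefore at least $\frac12\left(\sum L_i^2/4-N-12\right)$. Together, the two lower bounds give $\Omega(N+\sum L_i^2)$. ∎

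### E. Proof of Theorem 3

Call step $k$ *free* if $T_k$ is a path and, with qubit $k$ placed last, every term of $F_k$ has degree at most two. The next two lemmas do not use the two-body assumption.

**Lemma 7.** Suppose that $k>m$, step $k$ is free, and $W_k=W_{k-1}$. Then Assertions 1–3 hold. Moreover, the whole layer is $k$-finite, and it is connected unless it equals $\{r_k,b_k\}$.

*Proof.* Introduce an extra vertex $*$. Represent a string by tokens on its modes, with a further token on $*$ if its degree is odd. Then $\omega$ is the parity of the intersection of two token sets. The terms of $F_k$ are the edges of a graph $R_k$ on the modes and $*$, and moves are slides. By (T1), an accessible set is specified by the number of tokens in each component of $R_k$.

The red modes are connected to each other, and so are the blue modes. Assign the values $X$, $Y$, $I$ to the red modes, the blue modes and $*$, respectively. Two of these three groups lie in one component exactly when the sum of their values lies in the span of $\ell(F_k)$. As $W_k=W_{k-1}$, the components of $R_k$ are those of $R_{k-1}$ with $r_k$ and $b_k$ attached.

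It follows that $G_{k-1}$ consists precisely of the configurations of $G_k$ in which $r_k$ and $b_k$ are both empty. So the layer is $k$-finite. It splits into blocks $\Sigma_r$, $\Sigma_b$, $\Sigma_{rb}$ according to which of these two modes are occupied. These blocks correspond to the three factors on qubit $k$. By (T1), each nonempty block is a single component under $F_{k-1}$.

Suppose that $\Sigma_{rb}$ and $\Sigma_r$ are both nonempty. A configuration in $\Sigma_r$ then has a token in the component of $b_{k-1}$ in $R_{k-1}$. Move it to $b_{k-1}$ and slide it to $b_k$. This joins $\Sigma_r$ to $\Sigma_{rb}$, and the same argument applies to $\Sigma_b$. So if $\Sigma_{rb}\neq\emptyset$, the layer is connected with diameter at most $3D(F_{k-1})+2$.

It remains to consider the case where $\Sigma_{rb}$ is empty while $\Sigma_r$ and $\Sigma_b$ are not. Then the red and blue modes share a component, which holds exactly one token. The total number of tokens is even, so $*$ is a separate occupied component. The layer is then $\{r_k,b_k\}=\{Z^{\otimes(k-1)}X_k,\ Z^{\otimes(k-1)}Y_k\}$. ∎

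**Lemma 8.** Suppose that $k\ge\max(6,m+2)$, $F_{k-1}$ is interacting, and $W_k=W_{k-1}$. Then Assertions 1–3 hold.

*Proof.* Put $C=\chi(M)+W_k$ and $j=\pi(k)$. Every string in $G_k$ has its label in $C$. For $P\in\{I,X,Y,Z\}$, define
$$S_P=\{u\in V_{k-1}:\ u\text{ is not conserved by }F_{k-1},\ \chi(u\otimes P)\in C\}.$$
By Lemmas 4 and 5, each $S_P$ is a nonempty accessible set of $F_{k-1}$. Since $k-1>m$, the string $M$ is non-uniform in $V_{k-1}$, so $S_I=G_{k-1}$. An element of the layer that lies in $V_{k-1}$ must therefore be conserved by $F_{k-1}$, and hence uniform. This proves Assertion 1.

There are at least four qubits other than $j$ and $k$. By Lemma 4, choose $u\in S_Z$ with $u_j=I$ and with those four factors not all equal. Then $u\otimes Z$ is adjacent to
$$(u+X_j)\otimes Y\in S_Y\otimes Y\qquad\text{and}\qquad(u+Y_j)\otimes X\in S_X\otimes X .$$
Similarly, there is $u'\in S_I$ with $u'_j=X$ that $Y_jY_k$ sends into $S_Y\otimes Y$. Thus the three blocks lie in the layer, and their union is connected.

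Every other element of the layer has the form $x=R^{\otimes(k-1)}\otimes P$, where $R^{\otimes(k-1)}$ is conserved by $F_{k-1}$.

Suppose that $P=R$. Then $\omega(x,f)=\omega(R,\ell(f))$ for all $f\in V_k$. This vanishes on $F_{k-1}$, and hence on $F_k$ because $W_k=W_{k-1}$. So $x$ is conserved by $F_k$, which is impossible since $G_k$ is connected and has more than one element. Thus $P\ne R$. This leaves at most twelve strings and proves Assertion 3.

For such a string, $X_jX_k$ is lit when $R+P\in\{Y,Z\}$, and $Y_jY_k$ is lit when $R+P\in\{X,Z\}$. Either move makes the first $k-1$ factors non-uniform. It therefore enters one of the three blocks, provided that it leaves a non-identity factor on qubit $k$. Such a move is available unless $(R,P)$ is $(Z,X)$ or $(Z,Y)$.

A walk between two non-excluded operators thus needs at most one move at each end, two moves between blocks, and three walks inside blocks. Its length is at most $3D(F_{k-1})+4$, and Theorem 1 gives the numerical bound. ∎

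*Proof of Theorem 3.* Call $k\ge6$ *transitional* if step $k$ is not free and $F_{k-1}$ is not interacting. Let $E$ consist of the transitional indices and the indices $k\ge6$ with $W_k\ne W_{k-1}$. Lemmas 7 and 8 cover all other indices in the stated range.

The subspaces $W_k\subseteq\mathbb F_2^3$ grow at most three times. We show that there are also at most three transitional indices.

For $n\ge5$, every two-body term is non-uniform and so is adjacent to a tree term. This has two consequences. First, if $T_n$ is not a path, then $F_n$ is interacting, by Lemma 6(a). Second, if $F_n$ is interacting, then so is $F_{n+1}$, because the two new tree terms are adjacent to old ones.

Suppose that $k_1<k_2<k_3<k_4$ are transitional. Then no $F_n$ with $5\le n<k_4$ is interacting, so $T_{k_3}$ is a path. Two of the qubits $k_1,k_2,k_3$, say $k<n$, were attached at the same end of this path.

Since step $k$ is not free, some term of $F_k\subseteq F_{n-1}$ has degree at least three along $T_k$. Extending the path at its last end does not change the expansion of this term. Extending it at its first end can only add new modes to the expansion. The degree along $T_n$ is therefore at least three. By Lemma 6(b), $F_n$ is interacting, which is a contradiction. Hence $|E|\le6$.

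For the exchange model, let $\Gamma_k$ be the graph induced on the first $k$ qubits. The subspace $W_k$ grows only when the first odd cycle appears. By Lemma 6(a), a transitional index requires either that $\Gamma_{k-1}$ is a path and $\Gamma_k$ is not, or that $\Gamma_{k-1}$ is a cycle. Each of these events occurs at most once, so $|E|\le3$.

For the exchange chain, every step is free and $W_k=0$. The red and blue modes lie in different components of $R_k$, so the disconnected case of Lemma 7 cannot arise. That lemma then gives the last statement. ∎
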